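\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{corollary}{\indent\sc Corollary}
\newtheorem{lemma}{\indent\sc Lemma}
\newtheorem{proposition}{\indent\sc Proposition}
\newtheorem{remark}{\indent\sc Remark}
\newcommand{\Ms}{\mathcal M_\star}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bW}{\mathbf W}
\newcommand{\bI}{\mathbf I}
\newcommand{\bff}{\mathbf f}
\newcommand{\be}{\mathbf e}

\title{\bf Minimum Model Size for Sure Screening in Ultra-High Dimensional Additive Models with Heavy-Tailed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

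\begin{document}
\maketitle

\begin{abstract}
The nonparametric independence screening of Fan, Feng and Song (2011) reduces a sparse additive model to $O(\Lambda/\nu)$ variables, where $\nu$ is the smallest squared marginal signal and $\Lambda$ measures the dependence among the covariates. That guarantee assumes compactly supported covariates. We determine how far it extends when the covariates have unknown laws and only $q$ moments. We assume a bounded regression function, sub-Gaussian errors, marginal regressions of smoothness $d>1/2$, and $p\ge n$. Every sure screening procedure must then retain, in the worst case, at least of order
\[
\min\Bigl\{p,\ \frac{\Lambda}{\nu}\max\Bigl(1,\frac{1}{n\nu^{1+1/q}\log n}\Bigr)\Bigr\}
\]
variables. A marginal procedure attains this order when $\nu$ exceeds the detection boundary by a power of $n$. The only exception is a polylogarithmic window below $\nu=n^{-q/(q+1)}$, where our bounds differ by at most a factor $\log n$. The boundary itself is found up to constants when $q\notin\{2,2d\}$, and up to logarithms otherwise. When $p$ is superpolynomial and $\log p=n^{o(1)}$, there is a range of signals in which screening is possible but needs polynomially more than $\Lambda/\nu$ variables if and only if $q<4d$. For $q>2d$ this range disappears if the marginal laws of the covariates are known.
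\end{abstract}

\section{Introduction}

When a regression has far more covariates than observations, it is common to discard most of them on the basis of one-dimensional fits. Such a step should keep all the active variables, a property that Fan and Lv (2008) call sure screening. It should also keep few variables, because the retained set determines the cost and the accuracy of the analysis that follows.

Fan, Feng and Song (2011), abbreviated FFS, brought this program to additive models. Their nonparametric independence screening (NIS) ranks covariates by the norms of marginal spline fits. Suppose that the marginal regressions have smoothness $d$, and that those of the active variables have squared norm at least $\nu$. Their Theorem 1 gives sure screening when $\log p=o(n\nu^{2+5/(2d)})$. Their Theorem 2 bounds the number of retained variables by $O(\Lambda/\nu)$, where $\Lambda$ is the largest eigenvalue of a nonlinear correlation matrix. Size bounds of this form have also been obtained for generalized linear models (Fan and Song, 2010), quantile regression (He, Wang and Hong, 2013) and varying coefficient models (Fan, Ma and Dai, 2014). The weakest signal that permits selection has been studied in white noise and under compactly supported designs, where it is governed by nonparametric testing rates; see Comminges and Dalalyan (2012), Wahl (2014) and Butucea and Stepanova (2017).

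The theory of FFS requires each covariate to have a density bounded above and below on a fixed interval. Yet their Example 2, which shows why nonlinear screening is needed, has a covariate that contains the cube of a normal variable. For estimation, the support assumption is known to be inessential. Kohler, Krzy\.zak and Walk (2006, 2009) showed, for the smoothness classes they treat, that slightly more than $2d$ moments preserve the usual rate. One might expect the same of screening.

We show that screening behaves differently. Assume a bounded regression function, sub-Gaussian errors, $d>1/2$, and covariates with $q$ moments. Our main result concerns the smallest number of variables that a sure screening procedure can guarantee to retain. As long as the signal is detectable, the bound $\Lambda/\nu$ remains valid down to $\nu=n^{-q/(q+1)}$. Below that level it must be replaced by
\[
\frac{\Lambda}{n\nu^{2+1/q}\log n}.
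\]
This quantity, capped at $p$, is a lower bound for all procedures, including those that use the covariates jointly (Theorem \ref{t:size}). It is attained, logarithm included, away from the two ends of the range (Theorem \ref{t:sharp}). To delimit the range we also find the detection boundary as a function of $\log p$ (Theorems \ref{t:up} and \ref{t:boundary}). When $\log p=n^{o(1)}$, the range is nonempty exactly for $q<4d$. Thus the dimension reduction of FFS, carried to the weakest detectable signals, needs twice as many moments as estimation.

The reason is as follows. A signal of size $\nu$ can sit on about $\nu^{-1/q}$ unit intervals in the tail of a covariate. Each interval then receives $n\nu^{1+1/q}$ observations on average. When this number is small, only the rare intervals with two or more observations are informative. An inactive variable can imitate them with a marginal signal much smaller than $\nu$, and many such variables fit within the budget set by $\Lambda$.

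The closest earlier work is on testing discrete distributions, and we borrow from it. Hiding rare signal cells among heavier null cells is the device behind the closeness testing bounds of Chan et al.\ (2014) and Diakonikolas and Kane (2016). The cost of tolerating a small signal under the null was discovered by Valiant and Valiant (2011). Canonne et al.\ (2022) determined it in total variation up to one logarithmic factor. Our moment matching and polynomial approximation follow Wu and Yang (2016), and our higher-order statistics are of the kind used by Robins et al.\ (2008) and Kong and Valiant (2018). Chhor and Carpentier (2021) study heavy tails in goodness-of-fit testing for a specified density. These works do not treat model size. Our upper bounds must also handle a smooth regression function under an arbitrary design, which is not a problem on a fixed finite alphabet. We do this with a penalized smoother whose diagonal is deleted.

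Section 2 defines the procedure. Section 3 gives its screening properties and the two lower bounds. Section 4 adds a correction that gains the last logarithm, and Section 5 describes the resulting phases. Section 6 discusses limitations. All proofs are in Section 7.

\section{Independence screening with unbounded covariates}

Let $(\bX_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\bX,Y)$, where $\bX=(X_1,\dots,X_p)^T$ and
\begin{equation}\label{model}
Y=m(\bX)+\varepsilon,\qquad m(\bX)=\sum_{j\in\Ms}m_j(X_j),\qquad E(\varepsilon\mid\bX)=0.
\end{equation}
Each $m_j(X_j)$ has mean zero and positive variance. Write $f_j=E(Y\mid X_j)$ and $\|f_j\|^2=Ef_j^2(X_j)$.

The NIS utility is a quadratic form in the responses whose matrix is a spline projection. We make three changes. The fit is penalized, the diagonal is deleted, and distant parts of the line receive larger weights. The inputs are a signal level $\nu$, a moment order $q$, a bound $B$, and a smoothness $d=r+\alpha>1/2$, with $r\ge0$ an integer and $\alpha\in(0,1]$. There is also an integer $J$, which equals $1$ until Section 4.

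Put $z=n\nu$, and let $\bar R$ be the smallest power of two with $\bar R^q\ge2B^2/\nu$. For $R_l=2^l\le\bar R$, define the shells
\[
S_0=[-1,1),\qquad S_l=[-R_l,R_l)\setminus[-R_{l-1},R_{l-1}).
\]
Let
\[
D(R,\tau)=R\min\{y,y^{1/(2d)}\}\quad\text{with }y=nR^{-q-1}/\tau,
\]
and let $v(R)=\max(1,R/z)^2\,D\{R,\max(1,z/R)\}$. Shell $l$ receives a share $w_l$, a penalty $\tau_l$ and a weight $b_l$:
\[
w_l=\max\Bigl\{\frac{JR_l}{\bar R},\ \frac{v(R_l)^{1/4}}{\sum_kv(R_k)^{1/4}}\Bigr\},\quad
\tau_l=\max\Bigl(1,\frac{w_lz}{R_l}\Bigr),\quad
b_l=\max\Bigl(1,\frac{R_l}{w_lz}\Bigr).
\]
These choices give
\begin{equation}\label{tune}
\tau_lR_l=b_lw_lz,\qquad 1\le b_l\le\bar b:=\max\Bigl(1,\frac{\bar R}{Jz}\Bigr),\qquad \sum_{l:\,R_l\le\bar R/J}w_l\le3.
\end{equation}

For a dyadic interval $I=[u2^{-k},(u+1)2^{-k})$ of level $k\ge0$, let $\Psi_I(x)=1_I(x)(1,s,\dots,s^r)$ with $s=2^kx-u$. Put $\gamma=d-1/2$, and let $k_l$ be the smallest nonnegative integer with $2^{2dk_l}\ge nR_l^{-q-1}/\tau_l$. The feature vector $\phi_l(x)$ lists $\sigma_k\Psi_I(x)$ over all levels $k\ge0$ and all $I\subset S_l$ of level $k$, where
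\[
\sigma_k^2=\frac{1-2^{-\gamma}}{(r+1)\tau_l}\times
\begin{cases}2^{-\gamma k},&k\le k_l,\\ 2^{-\gamma(k+k_l)},&k>k_l.\end{cases}
\]
The kernel $K_l(x,y)=\phi_l(x)^T\phi_l(y)$ satisfies $K_l(x,x)\le1/\tau_l\le1$. It vanishes unless $x$ and $y$ lie in the same unit interval, by which we mean an interval of level $0$.

For covariate $j$, let $\bK=\{K_l(X_{ij},X_{i'j})\}_{i,i'}$, and let $\bA^{(j,l)}=\bK(\bI+\bK)^{-1}$ be the matrix of the ridge smoother. The utility and the selected set are
\begin{equation}\label{stat}
T_j=\sum_lb_l\sum_{i\ne i'}A^{(j,l)}_{ii'}Y_iY_{i'},\qquad \Mh=\{j:T_j\ge c_1z\},
\end{equation}
where $c_1$ is a positive constant.

\section{Sure screening properties}

\subsection{Preliminaries}

Let $\mathcal P$ be the class of models (\ref{model}) that satisfy the following conditions.
\begin{itemize}
\item[A.] Each $f_j$ has a version on $\mathbb R$ with $\max_{0\le u\le r}\|f_j^{(u)}\|_\infty\le B$ and $|f_j^{(r)}(x)-f_j^{(r)}(y)|\le B|x-y|^\alpha$.
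\item[B.] $E|X_j|^q\le1$ for all $j$, where $q>0$.
\item[C.] $\min_{j\in\Ms}\|f_j\|^2\ge\nu$.
\item[D.] $\|m\|_\infty\le B$ and $E\{\exp(\varepsilon^2/B^2)\mid\bX\}\le2$.
\item[E.] $\var\{\sum_jh_j(X_j)\}\le\Lambda\sum_j\var\{h_j(X_j)\}$ for all square integrable $h_j$.
\end{itemize}
Condition B replaces the density condition of FFS. Condition C is theirs, with $\nu\asymp d_nn^{-2\kappa}$ in their notation. The sub-Gaussian assumption in D is stronger than their assumption of exponential moments. The best constant in E is the largest nonlinear correlation eigenvalue studied by Guo and Zhang (2022). For spline functions $h_j$ it is comparable to $d_n\lambda_{\max}(\Sigma)$ in FFS, once their basis functions are centered. Since $\sum_j\|f_j\|^2=E(m\sum_jf_j)$, Conditions D and E imply
\begin{equation}\label{bessel}
\sum_j\|f_j\|^2\le B^2\Lambda.
\end{equation}

The \emph{minimum model size} $M^*$ is the smallest $M$ for which some procedure, possibly randomized, always returns at most $M$ variables and includes $\Ms$ with probability at least $1/2$ under every model in $\mathcal P$.

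Throughout we assume
\[
p\ge n\ge n_0,\qquad 0<\nu\le\nu_0,\qquad \Lambda\ge4,\qquad B\ge B_0.
\]
Here $B_0\ge3$ depends only on $d$. The constants $n_0,\nu_0,c,C,c_1,\dots$ depend only on $(d,q,B)$, and on $\epsilon$ where it appears. Two quantities govern the results:
\[
\rho=n\nu^{1+1/q},\qquad
\psi=\min\bigl\{n\nu,\ n^2\nu^{2+1/(2d)},\ n^3\nu^{3+2/q},\ n^{4-3/(q+1)}\nu^4\bigr\}.
\]
Set $\ell_n=(\log n)^4$ if $q\in\{2,2d\}$, and $\ell_n=1$ otherwise.

\subsection{Sure screening}

\begin{theorem}\label{t:up}
There are constants $c_1$ and $C_1$ such that, if Conditions A--E hold and $\psi\ge C_1\ell_n\log p$, then with probability at least $1-1/p$,
\[
\Ms\subset\Mh\qquad\text{and}\qquad|\Mh|\le C\,\frac\Lambda\nu\max\Bigl(1,\frac1\rho\Bigr).
\]
\end{theorem}

If $q\ge4d$ and $n^2\nu^{2+1/(2d)}\ge1$, then $\rho\ge1$, and the last two terms of $\psi$ are at least $n\nu$. Both conclusions of FFS then hold, with no density assumption, in the range
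\[
\log p\le c\min\{n\nu,\ n^2\nu^{2+1/(2d)}\}.
\]
The next result shows that for every $q$ the range in Theorem \ref{t:up} cannot be enlarged, apart from constants and $\ell_n$.

\begin{theorem}\label{t:boundary}
For each $\epsilon\in(0,1)$ there is $c_2>0$ such that $\psi\le c_2\log p$ implies $M^*>p^{1-\epsilon}$. This holds even within the models with independent covariates and one active variable.
\end{theorem}

\subsection{A limit on controlling false selections}

The factor $1/\rho$ in Theorem \ref{t:up} has no counterpart in FFS. Our main lower bound shows that at most a logarithm of it can be removed.

\begin{theorem}\label{t:size}
Under the standing assumptions,
\[
M^*\ge c\min\Bigl\{p,\ \frac\Lambda\nu\max\Bigl(1,\frac1{\rho\log n}\Bigr)\Bigr\}.
\]
This holds even within the models with two active variables and standard normal errors independent of $\bX$.
\end{theorem}

By (\ref{bessel}), only $O(\Lambda/\nu)$ variables have a marginal signal of order $\nu$. When $\rho\log n$ is small, a procedure that keeps all of these must therefore also keep many much weaker ones.

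As in FFS, Condition C bounds $\|f_j\|$ from below and says nothing about $\|m_j\|$. The construction uses this freedom: one active component is so small that joint fitting does not reveal it. For rules that apply one test to each covariate separately, as NIS does, the bound persists in expectation when $\|m_j\|^2\ge\nu$ is also required. See Remark \ref{r:marg}.

\section{A higher-order correction}

The utility (\ref{stat}) treats an interval as sparsely observed once its expected count falls below one. A correction of degree $J\asymp\log n$ lowers this level to $1/\log n$.

Fix $\epsilon\in(0,1)$, and let $J$ be the largest odd integer not exceeding $(\epsilon\log n)/20$. With $\mathsf T_k$ the Chebyshev polynomials, define
\[
P_J(y)=\frac1J\sum_{k=1}^J\{1-\mathsf T_k(1-y/J)\}=\sum_{u=1}^Ja_uy^u.
\]
Call shell $l$ \emph{outer} if $R_l>\bar R/J$, and let $O$ be the union of the outer shells.
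\begin{enumerate}
\item[Step 1:] Compute $T_j$ as in (\ref{stat}), with this value of $J$.
\item[Step 2:] Draw independent Poisson variables $N_1,N_2$ with mean $n/4$. The first $N_1$ observations form the main sample and the next $N_2$ form the pilot sample. If $N_1+N_2>n$, return the empty set.
\item[Step 3:] For each unit interval $I$ in an outer shell $S_l$, set $Z_{jI}=0$ if some pilot value of $X_j$ lies in $I$. Otherwise set
\[
Z_{jI}=\sum_{u=1}^Ja_u\sum_{i_0,\dots,i_u}Y_{i_0}K_l(X_{i_0j},X_{i_1j})\cdots K_l(X_{i_{u-1}j},X_{i_uj})Y_{i_u}.
\]
The inner sum is over distinct indices of the main sample whose $j$th covariate lies in $I$.
\item[Step 4:] Let $\tilde Z_{jI}$ be $Z_{jI}$ clipped at $\pm\{n^{\epsilon/2}z/(3\log p)\}^{1/2}$. Return
\[
\Mh^+=\Bigl\{j:\ T_j+\bar b\sum_{I\subset O}\tilde Z_{jI}\ge c_1z\Bigr\}.
\]
\end{enumerate}

\begin{theorem}\label{t:sharp}
Suppose that Conditions A--E hold, $\psi\ge n^\epsilon\log p$ and $\rho\le(\log n)^{-q-1}$. For a suitable constant $c_1$, with probability at least $1-1/p$,
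\[
\Ms\subset\Mh^+\qquad\text{and}\qquad|\Mh^+|\le\frac{C\Lambda}{\nu\rho\log n}.
\]
\end{theorem}

\section{The three phases}

Substituting powers of $n$ in Theorems \ref{t:up}--\ref{t:sharp} gives the following.

\begin{corollary}\label{cor}
Let $\nu=n^{-\beta}$ with $\beta>0$ fixed, and let $4\le\Lambda\le n^{O(1)}$. Let $\log p=n^{a+o(1)}$ with $0\le a<1$ and $\log p/\log n\to\infty$. Put
\[
\beta^*=\min\Bigl\{1-a,\ \frac{2d(2-a)}{4d+1},\ \frac{q(3-a)}{3q+2},\ 1-\frac a4-\frac3{4(q+1)}\Bigr\}.
\]
\begin{itemize}
\item[(i)] If $\beta<\beta^*$ and $\beta\le q/(q+1)$, then $M^*\asymp\Lambda n^\beta$.
\item[(ii)] If $q/(q+1)<\beta<\beta^*$, then $M^*\asymp\Lambda n^{(2+1/q)\beta-1}/\log n$.
\item[(iii)] If $\beta>\beta^*$, then $M^*=p^{1-o(1)}$.
\end{itemize}
The range in (ii) is nonempty if and only if $a(q+1)<\min\{1,(4d-q)/(2d)\}$. For $a=0$ this means $q<4d$.
\end{corollary}

The next result isolates the cost of not knowing the laws of the covariates.

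\begin{proposition}\label{known}
Suppose that Conditions A--E hold with $q>2d$, that the marginal law of each $X_j$ is known, and that $n\nu^{1+1/(4d)}\ge C_2\log p$ for a large enough constant $C_2$. Then some marginal procedure includes $\Ms$ and retains at most $C\Lambda/\nu$ variables, with probability at least $1-1/p$.
\end{proposition}

{\bf Example.} Take $d=2$, $q=5$ and $a=0$. With known marginal laws, $O(\Lambda n^\beta)$ variables suffice for every $\beta<8/9$. With unknown laws they suffice only for $\beta\le5/6$. For $5/6<\beta<7/8$ the minimum size is of order $\Lambda n^{2.2\beta-1}/\log n$. For $\beta>7/8$ no reduction to polynomial size is possible.

\section{Discussion}

For sub-Gaussian errors, the density condition of FFS can be replaced by $4d$ moments at no cost in the order of the model size or of the detectable signal. With fewer moments, and $\log p$ at most a small power of $n$, there is a range of signals in which screening is possible but the bound $\Lambda/\nu$ fails for every procedure.

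Some questions remain. For $(\log n)^{-q-1}<\rho<1$, and for signals above the boundary by less than a power of $n$, our size bounds can differ by a factor $\log n$. At $q\in\{2,2d\}$ the boundary is known only up to logarithms. The procedures use $\nu$, $d$, $q$ and $B$, and we have not studied adaptation or finite-sample performance. Finally, the least favorable covariates have irregular tail masses. Our lower bounds do not apply if the tails are known to be regular, for example if the density is monotone.

\section{Proofs}

We use Bernstein's inequality and the following two known results. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $|\cdot|$ for the Euclidean norm of a vector and for the length of a subset of $\mathbb R$.

\begin{lemma}[Rudelson and Vershynin, 2013]\label{hw}
Let $\be$ have independent centered coordinates with sub-Gaussian norms at most $\kappa$, and let $\bW$ be a fixed matrix with zero diagonal. For $t>0$, with probability at least $1-2e^{-t}$,
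\[
|\be^T\bW\be|\le C\kappa^2(\sqrt t\,\|\bW\|_F+t\|\bW\|).
\]
\end{lemma}

\begin{lemma}[McDiarmid and Reed, 2006]\label{sb}
Let $Q\ge0$ be a function of $n$ independent variables, and let $Q^{(k)}$ be a function of all but the $k$th. If $0\le Q-Q^{(k)}\le1$ for all $k$ and $\sum_k(Q-Q^{(k)})\le2Q$, then
\[
P(|Q-EQ|\ge u)\le2\exp\{-u^2/(4EQ+4u)\},\qquad u>0.
\]
\end{lemma}

We begin with the properties of the kernel.

\begin{lemma}\label{kernel}
(a) Let $f$ satisfy the bounds in Condition A, and let $I\subset S_l$ be a unit interval. There is a vector $\theta_I$, supported on the features of subintervals of $I$, with $f1_I=\theta_I^T\phi_l$ and $|\theta_I|^2\le C\tau_l$.

(b) If at most $CnR_l^{-q}$ values of $X_j$ lie in $S_l$, then $\tr\bA^{(j,l)}\le C'D(R_l,\tau_l)$.
\end{lemma}

{\it Proof of Lemma \ref{kernel}.}
(a) On each interval of level $k$, let $f^{[k]}$ be the Taylor polynomial of $f$ of degree $r$ at the left endpoint. Put $f^{[-1]}=0$. Then $|f-f^{[k]}|\le B2^{-kd}$. Hence, on each of the $2^k$ subintervals of $I$ of level $k$, the difference $f^{[k]}-f^{[k-1]}$ is a polynomial in $s$ with coefficients $O(2^{-kd})$. Summing the differences represents $f1_I$, with
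\[
|\theta_I|^2\le C\sum_k\frac{2^{-2\gamma k}}{\sigma_k^2}\le C\tau_l\Bigl(\sum_{k\le k_l}2^{-\gamma k}+\sum_{k>k_l}2^{-\gamma(k-k_l)}\Bigr)\le C\tau_l.
\]

(b) Let $y=nR_l^{-q-1}/\tau_l$. First, $\tr\bA\le\tr\bK\le CR_ly$, which suffices if $y\le1$. For $y>1$, split $\bK$ according to the levels $k\le k_l$ and $k>k_l$. The first part has rank at most $CR_l2^{k_l}$. The second has trace at most $CR_ly2^{-2\gamma k_l}$. The eigenvalues of $\bA$ are at most $\min\{1,\lambda_i(\bK)\}$. By Weyl's inequality, $\tr\bA$ is at most the sum of that rank and that trace. Both are $O(R_ly^{1/(2d)})$. $\Box$

\begin{lemma}\label{variance}
If $\psi\ge1$, then for every $J\ge1$,
\[
\mathcal V:=\sum_lb_l^2D(R_l,\tau_l)\le C\ell_nz^2/\psi,\qquad \bar b^2\le Cz/\psi.
\]
\end{lemma}

{\it Proof of Lemma \ref{variance}.}
Put $R_*=n^{1/(q+1)}$. Then
\begin{equation}\label{psi}
z^2/\psi=\max\{z,\ \nu^{-1/(2d)},\ \nu^{-2/q}/z,\ R_*^3/z^2\}.
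\end{equation}
Since $\bar R\asymp\nu^{-1/q}$, the first and third terms give the bound on $\bar b$.

With $w=\min(1,w_l)$, we have $b_l\le\max(1,R_l/z)/w$ and $\tau_l\ge w\max(1,z/R_l)$. So $b_l^2D(R_l,\tau_l)\le v(R_l)/w^3$, and the definition of $w_l$ yields
\[
\mathcal V\le\Bigl\{\sum_lv(R_l)^{1/4}\Bigr\}^4.
\]
There are $O(\log n)$ shells, because $z\ge1$.

Suppose that $z\le R_*$, which is equivalent to $R_*\le\nu^{-1/q}$. The function $v$ is continuous. It is a multiple of a power of $R$ on each of $[1,z]$, $[z,R_*]$ and $[R_*,\bar R]$, with exponents
\[
e_1=1-\frac q{2d},\qquad e_2=3-\frac{q+1}{2d},\qquad e_3=2-q.
\]
Moreover $v(1)=\nu^{-1/(2d)}$, $v(R_*)=R_*^3/z^2$ and $v(\bar R)\asymp\nu^{-2/q}/z$. As $e_1<e_2$, we have $v(z)\le\max\{v(1),v(R_*)\}$. Thus $v\le Cz^2/\psi$ throughout, by (\ref{psi}). A range with a nonzero exponent contributes a geometric series. If $e_1$ or $e_3$ vanishes, counting the shells gives the factor $\ell_n$. If $e_2=0$, then $e_1<0$ and $v=v(1)z^{e_1}$ on the middle range. That range is then negligible, because $\psi\ge1$ forces $z\ge n^{1/(4d+1)}$.

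Suppose instead that $z>R_*$. Then $\bar R\le Cz$, and $v(R)\le C\nu^{-1/(2d)}R^{e_1}$ on $[1,\bar R]$. At the two endpoints this bound is $O(\nu^{-1/(2d)})$ and $O(z)$. The same summation applies. $\Box$

\medskip
In what follows we fix a covariate and drop the index $j$. Write $F(H)=nE\{f^2(X)1_H(X)\}$ and $F=n\|f\|^2$.

\begin{lemma}\label{main}
(a) We have $ET\le\bar bF$. For any unions $H_l\subset S_l$ of unit intervals,
\[
ET\ge c\sum_l\frac{b_lF(H_l)^2}{F(H_l)+\tau_l|H_l|},
\]
where an empty $H_l$ contributes zero.

(b) For $1\le t\le z$, with probability at least $1-Ce^{-t}\log n$,
\[
|T-ET|\le C\bigl(\sqrt{t\mathcal V}+\bar b\sqrt{tF}+\bar bt\bigr).
\]
\end{lemma}

{\it Proof of Lemma \ref{main}.}
Write the response vector as $\bff+\be$, with $\bff=\{f(X_i)\}_{i\le n}$. Given the $n$ values of this covariate, the coordinates of $\be$ are independent and centered, with sub-Gaussian norms at most $C$. We have $T=(\bff+\be)^T\bW(\bff+\be)$, where $\bW$ is block diagonal over the shells and has zero diagonal. Since $0\preceq\bA\preceq\bI$, we have $\|\bW\|\le\bar b$. Hence $ET=E\,\bff^T\bW\bff\le\bar bF$.

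For the lower bound, fix a shell and drop $l$. Condition on $X_3,\dots,X_n$, and put
\[
\Gamma=\bI+\sum_{i\ge3}\phi(X_i)\phi(X_i)^T,\quad g(x,y)=\phi(x)^T\Gamma^{-1}\phi(y),\quad h(x)=1+g(x,x)\in[1,2].
\]
By the Woodbury identity, the leading $2\times2$ block of $\bA$ is $\bI-(\bI+G)^{-1}$, where $G=\{g(X_i,X_{i'})\}_{i,i'\le2}$. Therefore
\[
A_{12}=\frac{g(X_1,X_2)}{h(X_1)h(X_2)-g(X_1,X_2)^2}=\sum_{k\ge0}\frac{g(X_1,X_2)^{2k+1}}{\{h(X_1)h(X_2)\}^{k+1}}.
\]
The series has ratio at most $1/4$. Each term is a positive semidefinite kernel, by the Schur product theorem. Keeping only $k=0$ gives
\[
E\{A_{12}f(X_1)f(X_2)\mid\Gamma\}\ge u^T\Gamma^{-1}u,\qquad u=E\{f(X_1)\phi(X_1)/h(X_1)\mid\Gamma\}.
\]
Let $\theta=\sum_{I\subset H}\theta_I$, with $\theta_I$ from Lemma \ref{kernel}. Then $\theta^Tu\ge F(H)/(2n)$ and $E\,\theta^T\Gamma\theta\le C\tau|H|+F(H)$. Now use $u^T\Gamma^{-1}u\ge(\theta^Tu)^2/\theta^T\Gamma\theta$ and Jensen's inequality, and sum over the $n(n-1)$ pairs. This proves (a).

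For (b), note that $P(X\in S_l)\le2^qR_l^{-q}$ and $nR_l^{-q}\ge cz\ge ct$. By Bernstein's inequality, outside an event of probability $Ce^{-t}\log n$, every shell has at most $CnR_l^{-q}$ points and $|\bff|^2\le2F+Ct$. Then $\|\bW\|_F^2\le C\mathcal V$ by Lemma \ref{kernel}(b), and $|\bW\bff|\le\bar b|\bff|$. Lemma \ref{hw} and the sub-Gaussian tail bound now control $\be^T\bW\be+2\bff^T\bW\be$ as required.

It remains to control $\bff^T\bW\bff$. Within a shell let $\bL=(\bI+\bK)^{-1}=\bI-\bA$, indexed by the points of that shell. Then $\bL^2\preceq\bL\preceq\bI$ and $L_{kk}\ge1/(1+K_{kk})\ge1/2$. We have $\bff^T\bW\bff=Q_2-Q_1$, where $Q_1$ and $Q_2$ are the $b_l$-weighted sums over the shells of
\[
\bff^T\bL\bff\qquad\text{and}\qquad\sum_iL_{ii}f(X_i)^2.
\]
Deleting observation $k$ replaces $\bL$ by $\bL-L_{\cdot k}L_{k\cdot}/L_{kk}$. So the two expressions decrease by
\[
(\bL\bff)_k^2/L_{kk}\qquad\text{and}\qquad\sum_iL_{ik}^2f(X_i)^2/L_{kk}.
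\]
Summed over $k$, each decrement is at most twice the expression itself. The second decrement is at most $B^2$.

To bound the first, let $X_k$ lie in the unit interval $I$, and let $G_I=\sum_{X_i\in I}\phi(X_i)\phi(X_i)^T$. Then
\[
|(\bA\bff)_k|=|\phi(X_k)^T(\bI+G_I)^{-1}G_I\theta_I|\le|\phi(X_k)|\,|\theta_I|\le C,
\]
so $|(\bL\bff)_k|\le C$. Lemma \ref{sb} thus applies to $Q_1/(C\bar b)$ and $Q_2/(C\bar b)$. Since $EQ_1$ and $EQ_2$ are at most $\bar bF$, each deviates from its mean by at most $C\bar b(\sqrt{tF}+t)$, with probability at least $1-2e^{-t}$. $\Box$

\bigskip
{\it Proof of Theorem \ref{t:up}.}
If $F\ge z$, then $F'=\sum_lF(S_l)\ge F-nB^2\bar R^{-q}\ge F/2$. Apply Lemma \ref{main}(a) with $H_l=S_l$. By (\ref{tune}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{mean}
ET\ge c\sum_l\frac{F(S_l)^2}{F(S_l)+2w_lz}\ge\frac{cF'^2}{F'+6z}\ge4c_1F,
\end{equation}
which defines $c_1\le1$.

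Take $t=3\log p$. By Lemmas \ref{variance} and \ref{main}(b), with probability at least $1-1/(2p)$, all covariates satisfy
\[
|T-ET|\le C(\ell_nt/\psi)^{1/2}(z+F)\le c_1(z+F)/2,
\]
provided $C_1$ is large. On this event every active variable has $T\ge3c_1F\ge c_1z$. Since $ET\le2\bar bF$, every selected variable has $F\ge c_1z/(5\bar b)$. By (\ref{bessel}), there are at most $C\bar b\Lambda/\nu$ such variables. Finally, $\bar b\le C\max(1,1/\rho)$. $\Box$

\medskip
The next lemma collects what we need about the polynomial of Section 4.

\begin{lemma}\label{poly}
For odd $J$ and all $y\ge0$,
\[
\frac{cy}{y+1/J}\le P_J(y)\le2e^y,\qquad\sum_u|a_u|y^u\le16^Je^{y/8}.
\]
\end{lemma}

{\it Proof of Lemma \ref{poly}.}
For $y\le2J$, write $y=2J\sin^2s$ with $s\in[0,\pi/2]$. Then
\[
P_J(y)=\frac2J\sum_{k=1}^J\sin^2ks=1+\frac1{2J}-\frac{\sin(2J+1)s}{2J\sin s}.
\]
The first form is at most $2$, and it is at least $cJ^2s^2\ge cJy/2$ if $Js\le\pi/2$. If $Js>\pi/2$, then $J\sin s\ge1$, and the second form is at least $1/2$.

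For $y>2J$, put $x=y/J-1>1$. Since $J$ is odd,
\[
P_J(y)=1+J^{-1}\{\mathsf T_J(x)-\mathsf T_{J-1}(x)+\dots+\mathsf T_1(x)\}.
\]
As $\mathsf T_k(x)$ increases in $k$, this lies between $1$ and $1+(2y/J)^J\le1+e^y$.

Finally, the polynomials $\mathsf T_k(1+\cdot)$ have nonnegative coefficients. Hence
\[
\sum_u|a_u|y^u\le\mathsf T_J(1+y/J)\le2^J(1+y/J)^J\le16^Je^{y/8}.\qquad\Box
\]

\bigskip
{\it Proof of Theorem \ref{t:sharp}.}
We may draw the two samples from an infinite sequence of observations. This changes the procedure only with probability $e^{-cn}\le1/(4p)$, because $\log p\le n^{1-\epsilon}$. For a fixed covariate, the samples are then independent Poisson processes. Their intensity $\xi$ is $n/4$ times the law of $X$. In particular, the $Z_I$ are independent.

The assumption on $\rho$ gives $\bar R\ge z/\rho\ge zJ^{q+1}$. Hence $\bar b=\bar R/(Jz)\ge J^q$, and the outer shells have $\tau_l=1$ and $b_l=\bar b$. By Condition B,
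\begin{equation}\label{outer}
\xi(O)\le n(2J/\bar R)^q\le CJ^qz\le C\bar bz.
\end{equation}

Let $\mathcal K$ be the integral operator with kernel $K_l$ on $L^2(I,\xi)$. It is positive, with trace at most $\xi(I)$. The Mecke formula for Poisson processes gives
\[
EZ_I=e^{-\xi(I)}\langle f,P_J(\mathcal K)f\rangle,\qquad\text{where }\langle f,f\rangle=F(I)/4.
\]
By Lemma \ref{poly}, $0\le EZ_I\le F(I)/2$. With $G=\int_I\phi_l\phi_l^T\,d\xi$ and $u=\int_If\phi_l\,d\xi$, the Cauchy--Schwarz inequality gives
\[
\langle f,\mathcal K(\mathcal K+1/J)^{-1}f\rangle=u^T(G+\bI/J)^{-1}u\ge\frac{\langle f,f\rangle^2}{\langle f,f\rangle+|\theta_I|^2/J}.
\]
Call $I\subset O$ light if $\xi(I)\le1$, and heavy otherwise. For light $I$, Lemmas \ref{kernel} and \ref{poly} yield
\begin{equation}\label{light}
EZ_I\ge\frac{cF(I)^2}{F(I)+1/J}.
\end{equation}

Let $e^+=ET+\bar b\sum_IEZ_I$, so that $e^+\le2\bar bF$. Split $F'=F_1+F_2+F_3$ among the shells that are not outer, the heavy intervals and the light intervals. Apply Lemma \ref{main}(a), taking $H_l=S_l$ on the shells that are not outer and the union of the heavy intervals on the outer shells. There are at most $C\bar bz$ heavy intervals by (\ref{outer}), and at most $2\bar R=2J\bar bz$ light ones. So (\ref{tune}), (\ref{light}) and the Cauchy--Schwarz inequality give
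\[
e^+\ge c\sum_{i=1}^3\frac{F_i^2}{F_i+z}.
\]
If $F\ge z$, then some $F_i\ge F/6$. Hence $e^+\ge4c_1F$ for a suitable $c_1\le1$.

Next let $N$ be the number of main sample points in $I$. For $N\ge1$, Lemma \ref{poly} gives
\[
|Z_I|\le16^Je^{N/8}N^{-1}\Bigl(\sum_{X_i\in I}|Y_i|\Bigr)^2,
\]
where the sum is over the main sample. Taking account of the pilot sample,
\[
EZ_I^2\le C\,256^Je^{-\xi(I)}E(N^2e^{N/4})\le C\,256^Je^{-\xi(I)}E(Ne^{N/2})\le C\,256^J\xi(I).
\]
The last step uses $\sqrt e-1<1$. By (\ref{outer}) and the choice of $J$, we obtain $\sum_IEZ_I^2\le\sigma^2:=n^{\epsilon/2}z$.

With $t=3\log p$, the clipping level is $\sigma/\sqrt t$. Clipping therefore changes the total mean by at most $\sigma\sqrt t$. By Bernstein's inequality and Lemma \ref{variance}, with probability at least $1-2e^{-t}$,
\[
\bar b\,\Bigl|\sum_I(\tilde Z_I-EZ_I)\Bigr|\le C\bar b\sigma\sqrt t\le Cn^{-\epsilon/4}z.
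\]
Together with Lemma \ref{main}(b), this shows that, with the required probability, every corrected utility is within $c_1(z+F)/2$ of its $e^+$. The last paragraph of the proof of Theorem \ref{t:up} now applies, with $\bar b\le C/(\rho\log n)$. $\Box$

\bigskip
{\it The construction for the lower bounds.}
Let $U$ be a uniform random sign. Let $V_1,\dots,V_N$ be independent of each other and of $U$, with laws $\mu_j$ on a grid $\{0,\pm h,\dots,\pm kh\}$, where $h\le1$. Put $X_j=UV_j$. Then $E(U\mid X_j)=g_{\mu_j}(X_j)$, where
\[
g_\mu(x)=\frac{\mu\{x\}-\mu\{-x\}}{\mu\{x\}+\mu\{-x\}}\qquad(0/0=0).
\]
Write $\vartheta(\mu)=\int g_\mu^2\,d\mu$, and abbreviate $g_j=g_{\mu_j}$ and $\vartheta_j=\vartheta(\mu_j)$.

Call $\mu$ \emph{admissible} if $|g_\mu|\le h^d$ and $\int|x|^qd\mu\le1$. In that case, placing a smooth bump of width $h$ at each grid point extends $g_\mu$ to a function that satisfies Condition A with constant $B_0/2$, if $B_0$ is large enough. We use two models. In both, all $\mu_j$ are admissible and one index $j_0\le N$ has $\vartheta_{j_0}\ge\nu$.

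\emph{Model I.} Take $N=p$ and $Y=U$, and let $\mu_j$ be symmetric for $j\ne j_0$. The covariates are independent, $m=g_{j_0}(X_{j_0})$ and $|\varepsilon|\le2$. So the model is in $\mathcal P$.

\emph{Model II.} Take $N<p$ and $X_p=U$, and set any remaining covariates to zero. Let
\[
Y=X_p+n^{-1}g_{j_0}(X_{j_0})+\varepsilon,
\]
with $\varepsilon$ an independent standard normal variable. Since $E\{g_{j_0}(X_{j_0})\mid U\}=\vartheta_{j_0}U$, each $f_j$ is $E(U\mid X_j)$ times a factor in $[1,2]$. Thus Conditions A--D hold. The covariates are independent given $U$, so
\[
\var\sum_jh_j=\sum_jE\var(h_j\mid U)+\Bigl\{\sum_j\cov(h_j,U)\Bigr\}^2\le\Bigl(2+\sum_{j\le N}\vartheta_j\Bigr)\sum_j\var h_j.
\]
Hence the model is in $\mathcal P$ if $\sum_{j\le N}\vartheta_j\le\Lambda-2$.

Let $\pi_0$ and $\pi_1$ be priors on $\mu$, and let $\mathbb Q_0$ and $\mathbb Q_1$ be the resulting laws of a sample of size $n$ from $\mu$. Draw $\mu_{j_0}$ from $\pi_1$ and the other $\mu_j$ from $\pi_0$, independently. Suppose that this always yields a model in $\mathcal P$, whatever $j_0$ is. Then there is a test $\varphi$, with values in $[0,1]$, such that
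\begin{equation}\label{reduce}
\mathbb Q_0\varphi\le M^*/N,\qquad\mathbb Q_1\varphi\ge1/2-n^{-1/2}.
\end{equation}
To see this, run a procedure that attains $M^*$ on data in which every $\mu_j$ is drawn from $\pi_0$, omitting the term $n^{-1}g_{j_0}$ in Model II. Let $\varphi_j$ be the probability that $j$ is selected, given the $n$ values of $V_j$. Then $\sum_j\mathbb Q_0\varphi_j\le M^*$, so some $\varphi=\varphi_{j_0}$ satisfies the first inequality. The second follows from sure screening, because restoring the omitted term changes the law of the data by at most $n^{-1/2}$ in total variation.

Our priors for the tails use $h=1$. They assign independent, identically distributed pairs of intensities to the sites $(u,-u)$, $u=1,\dots,k$, and intensity $2n$ to the origin. The law $\mu$ is the normalized intensity. A site of intensity $\lambda$ is \emph{balanced} if its pair is $(\lambda/2,\lambda/2)$. It is \emph{one-sided} if its pair is $(\lambda,0)$ or $(0,\lambda)$, with equal probabilities. Let $\Sigma$ be the total intensity of the sites, and let $\Sigma_1$ be that of the one-sided sites. Then
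\begin{equation}\label{adm}
\Sigma\le2nk^{-q}\quad\Longrightarrow\quad\mu\text{ is admissible and }\frac{\Sigma_1}{4n}\le\vartheta(\mu)\le\frac{\Sigma_1}{2n}.
\end{equation}

Let $\mathbb P_i$ be the law, under prior $i$, of independent Poisson counts with these intensities. The counts total at least $n$ except with probability $e^{-cn}$. In that case $n$ of the points, chosen at random, form a sample from $\mu$. We take $\pi_i$ to be prior $i$ conditioned on an event of probability at least $1-\delta$. Then (\ref{reduce}) yields a test $\varphi'$ of the counts with
\begin{equation}\label{reduce2}
\mathbb P_0\varphi'\le M^*/N+\delta+e^{-cn},\qquad\mathbb P_1\varphi'\ge1/2-n^{-1/2}-\delta-e^{-cn}.
\end{equation}

Finally, let $\Delta_\lambda$ be the law of the two counts at a one-sided site minus their law at a balanced site. Conditioning on the total count gives
\begin{equation}\label{delta}
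\Delta_\lambda=e^{-\lambda}\sum_{t\ge2}\frac{\lambda^t}{t!}\,\zeta_t=\sum_{t\ge2}\lambda^t\zeta_t',\qquad\|\zeta_t\|_1\le2,\qquad\|\zeta_t'\|_1\le\frac{2^{t+1}}{t!}.
\end{equation}
The signed measures $\zeta_t$ and $\zeta'_t$ do not depend on $\lambda$. The terms $t=0,1$ vanish because a single point is equally likely to fall on either side at both kinds of site.

\bigskip
{\it Proof of Theorem \ref{t:boundary}.}
Use Model I, and suppose that $M^*\le p^{1-\epsilon}$.

First let $\min\{z,n^2\nu^{2+1/(2d)}\}\le(\epsilon/2)\log p$. We use the classical prior of random signs (Ingster and Suslina, 2003). Take $k=\lfloor\nu^{-1/(2d)}\rfloor$ and $h=1/k$. Under $\pi_0$, let $\mu$ be uniform on the nonzero grid points. Under $\pi_1$, let $\mu\{\pm uh\}=(1\pm s_u\sqrt\nu)/(2k)$, with independent uniform signs $s_u$. These laws are admissible, and $\vartheta(\mu)=\nu$ under $\pi_1$. Also
\[
1+\chi^2(\mathbb Q_1,\mathbb Q_0)=E\Bigl(1+\frac\nu k\sum_us_u\Bigr)^n\le\cosh^k(z/k)\le e^{\min\{z,\,z^2/(2k)\}}\le p^{\epsilon/2}.
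\]
By the Cauchy--Schwarz inequality, $\mathbb Q_1\varphi\le p^{-\epsilon/4}$. This contradicts (\ref{reduce}).

Otherwise $z>(\epsilon/2)\log p$, and for $c_2<\epsilon/2$ the minimum in $\psi$ is its third or fourth term. Put $R=\nu^{-1/q}$ or $R=R_*$, respectively. Since $\psi\le(2c_2/\epsilon)z$, the ratio $z/R$ is as small as we wish when $c_2$ is small. In either case $z\le R$ implies $R_*\le\nu^{-1/q}$. Therefore
\[
H:=nR^{-q}\in[z,R],\qquad\psi=z^4/(R^2H).
\]

Let $k=\lfloor20^{-1/q}R\rfloor$, $\eta=H/(2R)$ and $\lambda=16z/k\le1/2$. Under both priors, a site is balanced with intensity $1$ with probability $\eta$. Otherwise it has intensity $\lambda$, and it is balanced under prior 0 and one-sided under prior 1. Condition on there being at most $3k\eta/2$ sites of intensity $1$. Since $k\eta\asymp H\ge z$, this event fails with probability $\delta\le e^{-cz}$. On the event, $\Sigma\le17H\le2nk^{-q}$, and $\Sigma_1\ge k\lambda/4=4z$ under prior 1. So (\ref{adm}) shows that the priors are allowed.

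At one site, $|\Delta_\lambda(x,y)|\le\lambda^{x+y}/(x!\,y!)$, and $\Delta_\lambda(x,y)=0$ for $x+y\le1$. Under prior 0 the counts $(x,y)$ have probability at least $\eta e^{-1}2^{-x-y}/(x!\,y!)$. Hence
\[
\log\{1+\chi^2(\mathbb P_1,\mathbb P_0)\}\le\frac{ek}\eta\sum_{t\ge2}\frac{(4\lambda^2)^t}{t!}\le\frac{Ck\lambda^4}\eta\le C\psi.
\]
It follows that $(\mathbb P_1\varphi')^2\le p^{Cc_2}(p^{-\epsilon}+2p^{-c\epsilon})$, where $C$ and $c$ do not depend on $c_2$. For small $c_2$ this contradicts (\ref{reduce2}). $\Box$

\bigskip
{\it Proof of Theorem \ref{t:size}.}
Use Model II. First let both priors be the point mass at the law with $\mu\{1\}=\nu$ and $\mu\{0\}=1-\nu$. Then $\vartheta(\mu)=\nu$, and we may take $N=\min\{p-1,\lfloor(\Lambda-2)/\nu\rfloor\}$. By (\ref{reduce}), $M^*\ge c\min(p,\Lambda/\nu)$. It remains to treat $\rho\log n\le c_3$, for a small constant $c_3$.

Put
\[
k=\lfloor(1000\nu)^{-1/q}\rfloor,\quad\lambda=\frac{10z}k\le C\rho,\quad J=\lceil2\log_2n\rceil,\quad\lambda_-=\frac1{12J},\quad\lambda_+=\frac J{12}.
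\]
For small $c_3$ we have $\lambda\le\lambda_-/9$. Let $\lambda_0,\dots,\lambda_J$ be the extremal points of $\mathsf T_J$, mapped affinely to $[\lambda_-,\lambda_+]$. Let $L_0,\dots,L_J$ be their Lagrange polynomials. The numbers $L_i(\lambda)$ alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Interpolating that polynomial therefore gives
\[
\sum_i|L_i(\lambda)|\le\mathsf T_J\Bigl(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Bigr)\le\Bigl(\frac{J+1}{J-1}\Bigr)^J\le9.
\]
Set $\omega_i=(\lambda/\lambda_i)^2L_i(\lambda)$. Then
\begin{equation}\label{match}
\sum_i\omega_i\lambda_i^t=\lambda^t\quad(2\le t\le J+2),\qquad\sum_i|\omega_i|\le1,\qquad\sum_i|\omega_i|\lambda_i\le\frac{9\lambda^2}{\lambda_-}\le\lambda.
\end{equation}

Under both priors, a site has intensity $\lambda$ with probability $1/2$, intensity $\lambda_i$ with probability $|\omega_i|/2$, and intensity zero otherwise. Under prior 1, it is one-sided if its intensity is $\lambda$, or is $\lambda_i$ with $\omega_i<0$. All other sites are balanced. Under prior 0 the two kinds are interchanged.

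The laws of the counts at a site then differ by $(\Delta_\lambda-\sum_i\omega_i\Delta_{\lambda_i})/2$. By (\ref{delta}) and (\ref{match}),
\[
\Bigl\|\Delta_\lambda-\sum_i\omega_i\Delta_{\lambda_i}\Bigr\|_1\le\sum_{t>J+2}10\lambda^2\lambda_+^{t-2}\frac{2^{t+1}}{t!}\le80\lambda^2\sum_{u>J}\Bigl(\frac{2e\lambda_+}u\Bigr)^u\le80\lambda^22^{-J}.
\]
Summing over the $k$ sites, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $200/n$.

Under both priors $E\Sigma\le k\lambda=10z$, while $2nk^{-q}\ge2000z$. So the premise of (\ref{adm}) holds with probability at least $0.995$. Under prior 1, $\Sigma_1\ge0.4k\lambda=4z$ with probability at least $0.995$, because $k$ is large when $\nu\le\nu_0$. Under prior 0, (\ref{match}) gives $E\Sigma_1\le9k\lambda^2/\lambda_-\le Cz\rho\log n$. By Markov's inequality, we can thus condition with $\delta=0.01$ so that $\mu$ is admissible and
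\[
\vartheta(\mu)\ge\nu\ \text{ under }\pi_1,\qquad\vartheta(\mu)\le\nu':=C\nu\rho\log n\ \text{ under }\pi_0.
\]
For small $c_3$ we have $\nu'\le\nu$.

Take $N=\min\{p-1,\lfloor(\Lambda-3)/\nu'\rfloor\}$. Then $\sum_{j\le N}\vartheta_j\le1+N\nu'\le\Lambda-2$, so the models are in $\mathcal P$. Now (\ref{reduce2}) gives $M^*/N\ge0.48-o(1)$, which proves the theorem. $\Box$

\begin{remark}\label{r:marg}\rm
Consider a rule that applies the same test to each sample $\{(X_{ij},Y_i)\}_{i\le n}$. Use the priors above with $4\nu$ in place of $\nu$. Modify Model II by taking $X_{j_0}=U'V_{j_0}$, with an independent sign $U'$, and by letting $Y$ equal $U$ or $U'$ according to a fair coin. Then $m=\{X_p+g_{j_0}(X_{j_0})\}/2$, so both active components have squared norm at least $\nu$. For every $j\le N$, the pair $(X_j,Y)$ arises from $V_j$ by the same mechanism, so the rule induces a single test $\varphi$. Sure screening gives $\mathbb Q_1\varphi\ge1/2$, and hence $\mathbb Q_0\varphi\ge0.48-o(1)$. Under some such model, the expected number of selected variables is therefore at least $cN$.
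\end{remark}

{\it Proof of Proposition \ref{known}.}
Let $q'=(q+2d)/2$. Cut $S_l$ into $O(1+R_l/h_l)$ intervals of length at most $h_l=(c\nu R_l^{q'})^{1/(2d)}$. Consider the piecewise polynomials of degree $r$ on these intervals that vanish outside $[-\bar R,\bar R)$. Since $q'>2d$, this space has dimension at most $C\nu^{-1/(2d)}$. Let $\Pi$ be the orthogonal projection onto it under the known law of $X_j$, with kernel $\Pi(x,y)$. Since $q'<q$, Taylor's theorem gives
\[
\|f-\Pi f\|^2\le\nu/2+C\sum_lR_l^{-q}h_l^{2d}\le3\nu/4
\]
for small $c$.

Split the sample into $\lceil C\log p\rceil$ groups of size $n'\asymp n/\log p$. In each group, the U-statistic with kernel $Y_iY_{i'}\Pi(X_{ij},X_{i'j})$ has mean $\|\Pi f\|^2$ and variance at most
\[
C\{\|\Pi f\|^2/n'+\nu^{-1/(2d)}/n'^2\}.
\]
If $C_2$ is large, the inequalities of Chebyshev and Hoeffding show that the median over the groups is within $(\|\Pi f\|^2+\nu)/100$ of this mean, with probability at least $1-p^{-2}$. Select $j$ when the median is at least $\nu/8$. All active variables are then selected, and every selected variable has $\|f_j\|^2\ge\nu/10$. The size bound follows from (\ref{bessel}). $\Box$

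\end{document}
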